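# Wide SharedRep-RLHF: Sharp Thresholds for When Groups Share Traits

Claude

*Autonomous unpublished manuscript*

> **Abstract:** SharedRep-RLHF writes each group's reward as a convex combination of $K$ common traits, so that a minority can benefit from other groups' data. In all of its reported experiments, however, $K$ is at least the number of groups $U$. Its model class then equals that of MaxMin-RLHF, which fits groups separately, and any sharing must come from training. We ask when weight decay on the traits produces sharing, and find thresholds below which the output is *exactly* the separate estimate. For unit-norm rewards, the threshold on pairwise correlation is $(4+o(1))/\sqrt U$. For random rewards in an $r$-dimensional subspace of $\mathbb R^d$, it is $U=\Theta(r^2)$. As a result, a minority needs $\Omega(d)$ comparisons when $U\le cr^2$, even if all other rewards are known, and $O(r)$ when $U\ge Cr^2$. If the simplex is replaced by a Euclidean ball, $O(r)$ groups suffice. We also determine the induced penalty for two groups.

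## 1 Motivation & Overview

Reinforcement learning from human feedback (RLHF) fits a reward to pairwise comparisons and then optimizes a policy against it. When annotators disagree, MaxMin-RLHF (Chakraborty et al., 2024) fits one reward per group and serves the worst-off group. Small groups get poor estimates. Mukherjee, Bullo and Gündüz (2025) therefore proposed SharedRep-RLHF, in which $\theta_u=Bw_u$, the $K$ columns of $B$ are common traits, and $w_u$ lies in the probability simplex. Bose et al. (2025) use a similar parameterization for personalization.

**Narrow versus wide representations.** Existing guarantees for shared rewards (Zhong et al., 2024) and for $\ell_1$-constrained task weights (Maurer et al., 2013) improve on separate training when $K\ll U$. When $K\ge U$, each group can own a trait and an unpenalized model transfers nothing (Maurer et al., 2013; Wu et al., 2020).

Wide models are instead studied through the penalty that weight decay induces. Euclidean penalties on both factors give the trace norm, which favors low rank (Srebro et al., 2005). Shenouda et al. (2023) and Lippl and Lindsey (2023) treat neural analogues. Penalizing the $\ell_1$ norm of each trait's usage across groups makes one trait per group optimal for every matrix (Bach et al., 2008). The trace norm and this last penalty are both convex. A simplex constraint on each group's weights falls outside that theory.

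**The open question for SharedRep-RLHF.** The experiments of Mukherjee et al. have $U=2$ and $2\le K\le32$, so they are wide. In this regime, the unpenalized estimate of a minority does not depend on the majority's data. Their Lemma 3.3, which bounds every group's error by the total sample size, therefore cannot hold there, and we use none of their theorems. Since they train with AdamW, it is natural to ask: *when does weight decay make a wide SharedRep model share anything?*

**Contributions.** We study global minimizers under an $\ell_2$ penalty on $B$, the usual idealization of weight decay.

*Framework:* We reduce the question to finding the polytope that contains the group rewards and has the least sum of squared vertex norms (Lemma 3.1). This is a quadratic relative of the vertex index of Bezdek and Litvak (2007).

*Analytical contributions:* We find the sharp correlation threshold for sharing (Theorem 3.2). We then show that for up to $cr^2$ random unit vectors in $\mathbb R^r$, no polytope is cheaper than their own convex hull (Theorem 3.3). That proof uses a union bound over polytopes in the manner of Gluskin (1981). Such bounds lose constant factors, and a charging argument removes the loss. Finally, we characterize a minority's sample complexity and locate its drop from order $d$ to order $r$ (Theorems 4.1 and 4.2). To our knowledge, none of these thresholds was known.

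*Two groups:* We compute the induced penalty in the setting of the original experiments (Theorem 5.1).

## 2 Preliminaries

**MaxMin-RLHF.** There are $U\ge2$ groups, and group $u$ has reward $\langle\phi(x,y),\theta_u^\star\rangle$ with $\theta_u^\star\in\mathbb R^d$. Its comparison $i\in\mathcal H_u$ has feature difference $\delta_i=\phi(x_i,y_i)-\phi(x_i,y_i')$. The label $z_i\in\{0,1\}$ equals $1$ with probability $\sigma(\langle\delta_i,\theta_u^\star\rangle)$, where $\sigma$ is the sigmoid. Let
$$\mathcal L_u(\theta)\triangleq\sum_{i\in\mathcal H_u}\log\big(1+e^{-(2z_i-1)\langle\delta_i,\theta\rangle}\big).$$
For weight decay $\gamma>0$ and a radius $B_{\max}\in[1,\infty]$, the separate estimates are
$$\widehat\theta_u^{\rm MM}\triangleq\operatorname*{argmin}_{\|\theta\|\le B_{\max}}\ \mathcal L_u(\theta)+\gamma\|\theta\|^2.\tag{1}$$

**SharedRep-RLHF.** A *factorization* of $\Theta=[\theta_1,\dots,\theta_U]$ is an identity $\Theta=BW$ with traits $\|b_k\|\le B_{\max}$ and weights $w_u\in\Delta^{K-1}$. The shared estimate is $\widehat\Theta^{\rm SR}=\widehat B\widehat W$, where
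$$(\widehat B,\widehat W)\in\operatorname*{argmin}_{B,W}\ \sum_u\mathcal L_u(Bw_u)+\gamma\|B\|_F^2.\tag{2}$$

The first assumption holds throughout. The other two are invoked where needed.

**Assumption 2.1 (Wide model).** $K\ge U$.

**Assumption 2.2 (Random low-rank population).** The $\theta_u^\star$ are independent and uniform on the unit sphere of an $r$-dimensional subspace $V$, and $B_{\max}\ge\sqrt r$.

Such a population is an exact SharedRep model with $2r$ traits $\pm\sqrt r f_j$, where $f_1,\dots,f_r$ is an orthonormal basis of $V$.

**Assumption 2.3 (One minority).** The rewards $\Theta_0=[\theta_1^\star,\dots,\theta_{U-1}^\star]$ are known and are imposed as constraints in (2). The last group has parameter $\theta^\star$ with $\|\theta^\star\|\le1$. It supplies $n$ independent comparisons with $\delta_i\sim N(0,I_d)$.

This models a majority with unlimited data. We write $c,C$ for positive absolute constants.

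## 3 Representation Cost & Sharing Thresholds

This section identifies when (2) reduces to (1). Proofs are in the appendix.

**Definitions.** The *cost* of a factorization is $\|B\|_F^2$, and $R_K(\Theta)$ is the least cost of a factorization of $\Theta$. Giving each group its own trait shows that $R_K(\Theta)\le\|\Theta\|_F^2$. We call $\Theta$ *unshared* if no factorization, for any $K$ and $B_{\max}$, costs less than $\|\Theta\|_F^2$. This property is invariant under rescaling $\Theta$.

Suppose a trait $b$ is already available. The shortest $b'$ with $\theta\in[b,b']$ satisfies
$$\|b'\|^2=\|\theta\|^2-S(b,\theta),\qquad S(b,\theta)\triangleq\frac{\langle b-\theta,\theta\rangle_+^2}{\|b-\theta\|^2},\qquad S(\theta,\theta)\triangleq\|\theta\|^2.\tag{3}$$
To see this, minimize over $b'=\theta-t(b-\theta)$ with $t\ge0$. Thus $S$ is the saving that $b$ offers to a group.

**Lemma 3.1 (Reduction).** *If a solution $\widehat\Theta^{\rm SR}$ of (2) is unshared, then $\widehat\theta_u^{\rm SR}=\widehat\theta_u^{\rm MM}$ for every $u$.*

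In that case the two estimates also give the same plug-in MaxMin policy. The lemma holds for every dataset and every $\gamma$.

**Theorem 3.2 (Correlation threshold).**

1. *For each $\varepsilon\in(0,1)$ there is $U_0$ such that, for $U\ge U_0$, every $\Theta$ satisfying*
$$1\le\|\theta_u\|\le1.05,\qquad|\langle\theta_u,\theta_v\rangle|\le\frac{4-\varepsilon}{\sqrt U}\quad(u\ne v)$$
*is unshared.*
2. *For $U>16$, unit vectors whose pairwise inner products equal $4/\sqrt U$ have a factorization of cost less than $U$, with $K=U+1$ and $B_{\max}=U^{1/4}$.*

For intuition, suppose the groups have a common component of squared length $\mu$. By (3), a trait along it helps only if its squared length is at least $1/\mu$, and it then saves each group about $\mu$ at most. Sharing pays when $U\mu\gtrsim1/\mu$.

In a random rank-$r$ population, a fixed direction has $\mu\approx1/r$, which suggests a threshold at $U\approx r^2$. Pairwise correlations are then far too large for Theorem 3.2, but the prediction is correct.

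**Theorem 3.3 (Rank threshold).** *Under Assumption 2.2, suppose $U\le cr^2$. With probability tending to one as $r\to\infty$, every $\Theta\in\mathbb R^{d\times U}$ with $\|\Theta-\Theta^\star\|_F\le10^{-3}$ is unshared. If $U>2r^2$, then $\Theta^\star$ is never unshared.*

Already $r$ groups determine $V$. Yet until there are order $r^2$ groups, any sufficiently accurate solution of (2) is the separate estimate, whatever the width, weight decay and sample sizes.

## 4 Sample Complexity of a Minority

We now adopt Assumption 2.3. The minority's estimate $\widehat\theta$ minimizes $\mathcal L_U(\theta)+\gamma m(\theta)$ over $\|\theta\|\le B_{\max}$, where its *marginal cost* is
$$m(\theta)\triangleq R_K([\Theta_0,\theta])-R_K(\Theta_0).$$
Let $m_\varepsilon$ be the minimum of $m$ within distance $\varepsilon$ of $\theta^\star$, and let $r_0$ be the rank of $\Theta_0$.

**Theorem 4.1 (Sample complexity).** *Let $0<\varepsilon\le c$.*

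1. **(Sufficiency.)** *If $\gamma=d/\varepsilon^2$ and $n\ge(d\,m_\varepsilon+r_0)/\varepsilon^4$, then $\|\widehat\theta-\theta^\star\|\le C\varepsilon$ with probability at least $0.99$.*
2. **(Necessity.)** *Let $K>U(U-1)$ and $\gamma>0$. If*
$$n<\frac{d\,m_\varepsilon}{17\log^2(e+d/\gamma)},$$
*then $\|\widehat\theta-\theta^\star\|>\varepsilon$ with probability at least $1-e^{-d/32}$.*

Up to the accuracy and logarithmic factors, the minority pays for the ambient dimension in proportion to its marginal cost. The upper bound has no explicit dependence on $K$. For random populations, the logarithm and the extra condition on $K$ disappear.

**Theorem 4.2 (Transition).** *Under Assumptions 2.2 and 2.3, fix $0<\varepsilon\le c$ and let $r\to\infty$.*

1. **(Few groups.)** *If $U\le cr^2$, the probability that some $\gamma>0$ gives $\|\widehat\theta-\theta^\star\|\le10^{-3}$ is at most $2n/d+o(1)$.*
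2. **(Many groups.)** *If $U\ge Cr^2/\varepsilon^4$, $n\ge r/\varepsilon^4$ and $\gamma=d/\varepsilon^2$, then $\|\widehat\theta-\theta^\star\|\le C\varepsilon$ with probability at least $0.98-o(1)$.*
3. **(Euclidean weights.)** *If $w_u\in\Delta^{K-1}$ is replaced by $\|w_u\|_2\le1$, part 2 holds as soon as $U\ge Cr/\varepsilon^4$.*

Hence, for $r\ll U\ll r^2$, the simplex constraint alone raises the minority's requirement from $O(r)$ to $\Omega(d)$ comparisons.

## 5 The Two-Group Case

We report no experiments. Instead, we compute the penalty for the number of groups used by Mukherjee et al.

**Theorem 5.1 (Two groups).** *Let $U=2$, $\|\theta_1\|\ge\|\theta_2\|$ and $B_{\max}\ge\|\Theta\|_F$. Then*
$$R_2(\Theta)=\|\Theta\|_F^2-S(\theta_1,\theta_2),$$
$$R_K(\Theta)=\|\Theta\|_F^2-\max_b\big\{S(b,\theta_1)+S(b,\theta_2)-\|b\|^2\big\}\qquad(K\ge3).$$
*Two unit vectors with inner product at most $0.9$ are unshared.*

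All widths $K\ge3$ therefore define the same estimator. Rewards of equal length share only if they nearly agree. A short reward shares with a long one whenever $\langle\theta_1,\theta_2\rangle>\|\theta_2\|^2$.

Weight decay shrinks groups with few labels the most. The formula is thus consistent with the GSM8K results of Mukherjee et al., where the advantage appears only at minority shares up to $10\%$. This is an interpretation, not a theorem about those training runs.

## 6 Conclusions

A wide SharedRep model with weight decay can ignore even exact low-rank structure. Sharing first becomes possible at correlation about $4/\sqrt U$, and it begins at order $r^2$ groups for random rank-$r$ populations. Euclidean weights remove the quadratic delay.

Our results concern global minimizers of the reward objective, and they do not describe AdamW trajectories or early stopping. The constant $c$ in Theorem 3.3 is very small, and its sharp value remains open.

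## Organization of the Appendix

Appendix A lists the standard facts we use and proves a charging lemma. Appendices B to G prove the results in the order stated.

## A Auxiliary Results

Let $g$ be a standard Gaussian vector.

- **(F1)** (Šidák, 1967.) $\mathbb P(|\langle g,x_k\rangle|\le t\ \forall k)\ge\prod_k\mathbb P(|\langle g,x_k\rangle|\le t)$.
- **(F2)** (Maurey, 1991.) $\mathbb E\exp(\operatorname{dist}(g,Z)^2/4)\le1/\mathbb P(g\in Z)$.
- **(F3)** (Meir and Zhang, 2003.) For independent random signs $\xi_i$, 1-Lipschitz $\psi_i$ and any function $p$,
$$\mathbb E_\xi\sup_v\Big\{\sum_i\xi_i\psi_i(\langle\delta_i,v\rangle)-p(v)\Big\}\le\mathbb E_\xi\sup_v\Big\{\sum_i\xi_i\langle\delta_i,v\rangle-p(v)\Big\}.$$

The next three are classical; see Vershynin (2018).

- **(F4)** A 1-Lipschitz function on the unit sphere of $\mathbb R^r$ differs from its median by at least $t$ with probability at most $2e^{-crt^2}$.
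- **(F5)** For $n\le d$, an $n\times d$ standard Gaussian matrix has least singular value at least $\sqrt d-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$.
- **(F6)** The empirical second moment of at least $Cr/\kappa^2$ independent uniform unit vectors in $\mathbb R^r$ dominates $(1-\kappa)I/r$ with probability at least $1-2e^{-r}$.

**Lemma A.1 (Charging).** *Let $\Theta=BW$ be a factorization, $T\ge1$ and $0<\eta\le1/2$. Call a trait short if $\|b_k\|^2\le T$ and long otherwise. For $u$ in a set $\mathcal G$, let $\|\lambda_u\|\le1$, and put $a_{uk}=\langle\lambda_u,b_k\rangle$ and $\nu_u=\langle\lambda_u,\theta_u\rangle$. Suppose that:*

- *(a) $0.9\le\nu_u\le1.1$, and $\langle\lambda_v,\theta_u\rangle\le1/2$ for distinct $u,v\in\mathcal G$;*
- *(b) $|a_{uk}|\le(1-\eta)\nu_u$ for every long $k$;*
- *(c) any collection of at most $7T$ of the $\lambda_u$ forms a matrix of squared operator norm at most $1+\eta/25$.*

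*Then*
$$\sum_{k\text{ short}}\|b_k\|^2\ge\sum_{u\in\mathcal G}\nu_u^2.$$
*If $\eta=1/2$, the right side may be increased by $0.1\sum_{4\le\|b_k\|^2\le T}\|b_k\|^2$.*

*Proof.* Say that $u$ *claims* a short trait $k$ if $|a_{uk}|>\nu_u/2$. Every claim has $a_{uk}^2>0.2$. Let $E_u$ be the sum of $a_{uk}^2$ over the claims by $u$, and let $F_k$ be the sum over the claims on $k$.

Since $\nu_u=\sum_kW_{ku}a_{uk}$, some $k$ has $a_{uk}\ge\nu_u$. By (b) it is short, so $E_u\ge\nu_u^2$.

No trait has $\lfloor7T\rfloor\ge6T$ claims, because they would sum to more than $1.2T$, contradicting (c). Hence (c) gives
$$F_k\le(1+\eta/25)\|b_k\|^2.\tag{4}$$

Call $u$ *tight* if $E_u\le(1+\eta/2)\nu_u^2$. A tight group has exactly one claim $k$, with $\nu_u\le a_{uk}\le(1+\eta/4)\nu_u$. All its other entries have absolute value at most $(1-\eta)\nu_u$. Therefore
$$1\le W_{ku}(1+\eta/4)+(1-W_{ku})(1-\eta),$$
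which means $W_{ku}\ge4/5$. If two tight groups $u,v$ claimed the same trait, then
$$\langle\lambda_v,\theta_u\rangle=\sum_lW_{lu}a_{vl}\ge\tfrac45\nu_v-\tfrac15\nu_v\ge0.54,$$
contradicting (a). So the part $F_k'$ of $F_k$ due to tight groups is at most $1.25\cdot1.1^2<1.6$.

Define the load $\ell_k=\sum_{u\text{ claims }k}a_{uk}^2\nu_u^2/E_u$. The loads sum to $\sum_{\mathcal G}\nu_u^2$, and
$$\ell_k\le F_k'+\frac{F_k-F_k'}{1+\eta/2}.$$
If $k$ has at most one claim, then $\ell_k\le F_k\le\|b_k\|^2$ by Cauchy–Schwarz. Otherwise $F_k-F_k'>0.2$, so $F_k-F_k'\ge F_k/9$. Then (4) gives $\ell_k\le(1-2\eta/45)F_k\le\|b_k\|^2$. Summing over $k$ proves the first assertion.

If $\eta=1/2$ and $\|b_k\|^2\ge4$, then
$$\ell_k\le0.8F_k+0.2F_k'\le0.816\|b_k\|^2+0.32\le0.9\|b_k\|^2,$$
which proves the second. ∎

## B Proof of Lemma 3.1

Let $\widehat\Theta=\widehat B\widehat W$ be an unshared solution. Any feasible $\Theta$ can be factorized with one trait per group, so
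$$\sum_u\mathcal L_u(\widehat\theta_u)+\gamma\|\widehat\Theta\|_F^2\le\sum_u\mathcal L_u(\widehat\theta_u)+\gamma\|\widehat B\|_F^2\le\sum_u\mathcal L_u(\theta_u)+\gamma\|\Theta\|_F^2.$$
Thus $\widehat\Theta$ minimizes the sum of the strictly convex objectives in (1). ∎

## C Proof of Theorem 3.2

For part 1, put $\mu=(4-\varepsilon)/\sqrt U$. Fix $\eta\in(0,1/4)$ such that
$$q\triangleq\frac{(1+\eta)^4(4-\varepsilon)^2}{16(1-2\eta)^2}<1.$$
Let $h=(1+\eta)\sqrt\mu$ and $T=\zeta\sqrt U$, where $\zeta>0$ is small in terms of $\eta$. Take $U$ large, and suppose for contradiction that $\|B\|_F^2<\|\Theta\|_F^2$.

Let $J$ be the number of long traits, $H$ their span, and $A$ their largest norm, with $A=0$ if $J=0$. Let $p_u$ be the projection of $\theta_u$ onto $H$. Call $u$ *regular* if $\|p_u\|\le h$. The set $\mathcal G=\{u:\|p_u\|\le0.2\}$ contains all regular groups.

**Test vectors.** Take any $s\in[0,1]$ with $shA\le1-2\eta$. For regular $u$, let $\lambda_u$ be the normalization of $\theta_u-(1-s)p_u$. For the other $u\in\mathcal G$, let $\lambda_u=(\theta_u-p_u)/\|\theta_u\|$. We check the conditions of Lemma A.1.

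- (a) A regular $\lambda_u$ is within $2h=o(1)$ of $\theta_u/\|\theta_u\|$. An irregular one has $0.96\le\nu_u\le1.05$ and $\langle\lambda_u,\theta_v\rangle\le\mu+0.04$ for $v\in\mathcal G\setminus\{u\}$.
- (b) For long $k$, irregular groups have $a_{uk}=0$. Regular groups have $|a_{uk}|/\nu_u\le shA/(1-h^2)\le1-\eta$ once $h^2\le\eta$.
- (c) By Gershgorin's theorem, at most $7T$ of the normalized $\theta_u$ form a matrix of norm at most $\sqrt{1+28\zeta}$. Projection onto $H^\perp$ preserves this bound, and each $\lambda_u$ is within $3h$ of the projected vector. The required norm is thus at most $\sqrt{1+28\zeta}+3h\sqrt{7T}=1+O(\sqrt\zeta)$, which suffices for small $\zeta$.

For regular $u$,
$$\nu_u^2=\|\theta_u\|^2-\operatorname{dist}(\theta_u,\mathbb R\lambda_u)^2\ge\|\theta_u\|^2-(1-s)^2\|p_u\|^2.$$
The other members of $\mathcal G$ have $\nu_u^2\ge\|\theta_u\|^2-2\|p_u\|^2$. Outside $\mathcal G$, we have $\|\theta_u\|^2\le30\|p_u\|^2$. Lemma A.1 and our supposition give
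$$\sum_{k\text{ long}}\|b_k\|^2<(1-s)^2\sum_{\rm regular}\|p_u\|^2+30\sum_{\rm irregular}\|p_u\|^2.\tag{5}$$
In particular, $J\ge1$.

**Bounding $J$.** The quantity $\sum_u\|p_u\|^2$ is at most the sum of the $J$ largest eigenvalues of $\Theta^\top\Theta$. That matrix has diagonal entries at most $1.11$, and its off-diagonal part has Frobenius norm at most $4\sqrt U$. Taking $s=0$ in (5) yields
$$J\zeta\sqrt U\le30\big(1.11J+4\sqrt{JU}\big).$$
Hence $J=O(1)$. Here and below, implied constants depend only on $\varepsilon$.

**Bounding the irregular groups.** For a unit vector $v$, let $x_u=(\langle v,\theta_u\rangle-\sqrt\mu)_+$. Then
$$\|x\|_2^2+\sqrt\mu\|x\|_1=\langle v,\Theta x\rangle\le\|\Theta x\|\le1.05\|x\|_2+\sqrt\mu\|x\|_1,$$
so $\|x\|_2\le1.05$.

Since $\dim H=O(1)$, there is a set of $O(1)$ unit vectors $v\in H$ such that $\max_v\langle v,p\rangle\ge\|p\|/(1+\eta/2)$ for all $p\in H$. For each irregular $u$, one of them gives $x_u\ge\eta\|p_u\|/3$. Summing over this set shows that $\sum_{\rm irregular}\|p_u\|^2=O(1)$.

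**Choosing $s$.** Take $s=\min\{1,(1-2\eta)/(hA)\}$. By the AM–GM inequality,
$$(1-s)h=\Big(h-\frac{1-2\eta}{A}\Big)_+\le\frac{Ah^2}{4(1-2\eta)}.$$
Now (5) gives $A^2<qA^2+O(1)$. This contradicts $A^2>\zeta\sqrt U$ and proves part 1.

**Part 2.** Put $\mu=4/\sqrt U$. The least cost depends only on the Gram matrix, since traits can be projected onto the span of the rewards. So take $\theta_u=\sqrt\mu f_0+\sqrt{1-\mu}f_u$ with orthonormal $f_0,\dots,f_U$.

The trait $b=U^{1/4}f_0$ has $\langle b,\theta_u\rangle=2$, so $S(b,\theta_u)=1/(\sqrt U-3)$. Adding one trait per group as in (3) gives total cost $U+\sqrt U-U/(\sqrt U-3)<U$. ∎

## D Proof of Theorem 3.3

The traits $\pm\sqrt r f_j$ cost $2r^2$, which proves the last assertion.

For the first, write $\theta_u^\star=g_u/\|g_u\|$ with $g_u$ standard Gaussian in $V$. Since $U\le r^2$, with probability $1-o(1)$ all $\|g_u\|\ge\sqrt r/2$ and all $|\langle\theta_u^\star,\theta_v^\star\rangle|\le r^{-1/4}$ for $u\ne v$. We work on this event.

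**Avoiding a family of traits.** We claim that the following holds with probability $1-o(1)$. For every nonempty finite family $b_k\in\mathbb R^d$ with $\|b_k\|^2\ge4$, there are vectors $y_u$ with
$$|\langle y_u,b_k\rangle|\le0.4\quad\forall u,k,\qquad\sum_u\|\theta_u^\star-y_u\|^2\le C\sum_k\Big(\log\|b_k\|^2+\frac U{r^2}\|b_k\|^2\Big).\tag{6}$$

Let $\mathcal N$ be a maximal $0.2$-separated subset of $V$. It has at most $(1+10t)^r$ points of norm at most $t$. Hence, for an absolute constant $C_0$,
$$\sum_{b\in\mathcal N}(2+\|b\|)^{-C_0r}\le e^{-r}.$$

Fix a tuple $(\bar b_k)$ from $\mathcal N$, and let $Z=\{y\in V:|\langle y,\bar b_k\rangle|\le\sqrt r/10\ \forall k\}$. A standard normal variable lies in $[-t,t]$ with probability at least $e^{-2/t^2}$. For $t\ge\sqrt2$ this follows from Chebyshev's inequality. For smaller $t$, the probability is at least $0.29t\ge t^2/(2e)\ge e^{-2/t^2}$.

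By (F1), (F2) and independence,
$$\mathbb E\exp\Big(\frac14\sum_u\operatorname{dist}(g_u,Z)^2\Big)\le\exp\Big(\frac{200U}{r}\sum_k\|\bar b_k\|^2\Big).$$
By Markov's inequality, the bound
$$\frac14\sum_u\operatorname{dist}(g_u,Z)^2\le\frac{200U}{r}\sum_k\|\bar b_k\|^2+C_0r\sum_k\log(2+\|\bar b_k\|)\tag{7}$$
fails with probability at most $\prod_k(2+\|\bar b_k\|)^{-C_0r}$. Summed over all nonempty tuples, this is at most $\sum_{J\ge1}e^{-rJ}=o(1)$.

Given $(b_k)$, choose $\bar b_k\in\mathcal N$ within $0.2$ of the projection of $b_k$ onto $V$. Let $y_u$ be the point of $Z$ nearest to $g_u$, divided by $\|g_u\|$. Since $Z$ is convex and contains $0$, we have $\|y_u\|\le1$. Hence $|\langle y_u,b_k\rangle|\le0.2+0.2$. Also $\|\theta_u^\star-y_u\|^2\le4\operatorname{dist}(g_u,Z)^2/r$, so (7) implies (6).

**Choosing which traits are long.** Fix any factorization of any $\Theta$ with $\|\Theta-\Theta^\star\|_F\le10^{-3}$. Define
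$$\Gamma=\sum_{\|b_k\|^2\ge4}\|b_k\|^2,\qquad\Phi_j=2^j\sum_{\|b_k\|^2>2^j}\log\|b_k\|^2.$$
For $x>4$ we have $\sum_{j\ge2:\,2^j<x}2^j/j\le Cx/\log x$. Exchanging sums gives $\sum_{j\ge2}\Phi_j/j\le C\Gamma$.

The harmonic series diverges. So for each $\alpha>0$ there is $j_1$, depending only on $\alpha$, such that $\Phi_j\le\alpha\Gamma$ for some $2\le j\le j_1$. Set $T=2^j$ for this $j$.

Apply (6) to the long traits, or set $y_u=\theta_u$ if there are none. Put $\tau_u=\|\theta_u-y_u\|$. If a long trait exists, its logarithmic term in (6) absorbs $\|\Theta-\Theta^\star\|_F^2$. In both cases,
$$T\sum_u\tau_u^2\le C(\alpha+2^{j_1}c)\Gamma\le10^{-9}\Gamma,\tag{8}$$
where we fix first $\alpha$ and then $c$ as small absolute constants.

**Charging.** Let $\mathcal G=\{u:\tau_u^2\le10^{-7}/T\}$ and $\lambda_u=y_u/\|y_u\|$. Then $\|\lambda_u-\theta_u^\star\|\le2\|y_u-\theta_u^\star\|$. On any set of at most $7T$ members of $\mathcal G$, the matrices $(\lambda_u)$ and $(\theta_u^\star)$ therefore differ in Frobenius norm by at most
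$$2\big(\sqrt{7\cdot10^{-7}}+10^{-3}\big)<0.004.$$
Since $T\le2^{j_1}$ is bounded and the correlations are at most $r^{-1/4}$, conditions (a) and (c) of Lemma A.1 hold with $\eta=1/2$ for large $r$. Condition (b) holds because $0.4/\|y_u\|\le0.41\le\nu_u/2$.

On $\mathcal G$ we have $\nu_u^2\ge\|\theta_u\|^2-\tau_u^2$. Outside it, $\|\theta_u\|^2\le2\cdot10^7\,T\tau_u^2$. Adding the cost of the long traits to the second assertion of Lemma A.1, and using (8), we obtain
$$\|B\|_F^2\ge\|\Theta\|_F^2-2\cdot10^7\,T\sum_u\tau_u^2+0.1\Gamma\ge\|\Theta\|_F^2.\qquad∎$$

## E Proof of Theorem 4.1

Write $\mathcal L=\mathcal L_U$ and $\bar{\mathcal L}=\mathbb E\mathcal L/n$.

**Sufficiency.** Let $Q$ project onto the orthogonal complement of the span of $\Theta_0$. If $B$ factorizes $[\Theta_0,\theta]$, then $(I-Q)B$ factorizes $\Theta_0$. Also $\|Q\theta\|\le\|QB\|_F$, because $\|w_U\|_2\le1$. Hence $m(\theta)\ge\|Q\theta\|^2$.

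Let $\theta^\circ$ attain $m_\varepsilon$. The convex function
$$\theta\mapsto\big(\mathcal L(\theta)-\mathcal L(\theta^\circ)+\gamma\|Q\theta\|^2\big)/n$$
is at most $\gamma m_\varepsilon/n\le\varepsilon^2$ at both $\theta^\circ$ and $\widehat\theta$. The same bound holds at the point $\widetilde\theta=\theta^\circ+v$ between them with $\|v\|=\min\{1,\|\widehat\theta-\theta^\circ\|\}$. Since $\|Q\widetilde\theta\|^2\ge\|Qv\|^2/2-m_\varepsilon$, it follows that
$$\bar{\mathcal L}(\widetilde\theta)-\bar{\mathcal L}(\theta^\circ)\le2\varepsilon^2+X,$$
where, with $D=\bar{\mathcal L}-\mathcal L/n$,
$$X=\sup_{\|v\|\le1}\Big\{D(\theta^\circ+v)-D(\theta^\circ)-\frac{\gamma}{2n}\|Qv\|^2\Big\}\ge0.$$

The logistic loss is 1-Lipschitz. Symmetrization and (F3) give
$$\mathbb EX\le\mathbb E\sup_{\|v\|\le1}\Big\{\frac{2\langle g,v\rangle}{\sqrt n}-\frac{\gamma}{2n}\|Qv\|^2\Big\}\le2\sqrt{\frac{r_0}{n}}+\frac{2d}{\gamma}\le4\varepsilon^2.$$
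So $X\le400\varepsilon^2$ with probability at least $0.99$.

The function $\bar{\mathcal L}$ is minimized at $\theta^\star$. Its Hessian $\mathbb E[\sigma'(\langle\delta,\theta\rangle)\delta\delta^\top]$ lies between $cI$ and $I/4$ on the ball of radius $3$, which contains $\widetilde\theta$ and $\theta^\circ$. Hence $\|\widetilde\theta-\theta^\star\|\le C\varepsilon$. For small $\varepsilon$ this forces $\|v\|<1$, so $\widetilde\theta=\widehat\theta$.

**Necessity.** The optimal traits for $\Theta_0$ lie in its span, of dimension at most $U-1$. By Carathéodory's theorem, the $U-1$ groups need at most $U(U-1)$ of them. A column is left over, so $m(\theta)\le\|\theta\|^2$ and $m_\varepsilon\le1$.

Put $t=\log(e+d/\gamma)$. The hypothesis gives $n<d/(17t^2)$. By (F5), with probability at least $1-e^{-d/32}$, the matrix with rows $\delta_i$ has least singular value at least $\sqrt d/4$.

On this event, some $v$ satisfies $\langle\delta_i,v\rangle=(2z_i-1)t$ for all $i$ and $\|v\|^2\le16t^2n/d<1$. It is feasible, and $\mathcal L(v)\le ne^{-t}\le\gamma n/d$. Therefore
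$$m(\widehat\theta)\le\mathcal L(v)/\gamma+\|v\|^2\le17t^2n/d<m_\varepsilon,$$
which implies $\|\widehat\theta-\theta^\star\|>\varepsilon$. ∎

## F Proof of Theorem 4.2

**Few groups.** Work on the event of Theorem 3.3. If $\|\widehat\theta-\theta^\star\|\le10^{-3}$, then $[\Theta_0,\widehat\theta]$ is unshared. The proof of Lemma 3.1, with $\Theta_0$ held fixed, gives $\widehat\theta=\widehat\theta_U^{\rm MM}$.

This estimate lies in the span of the minority's $\delta_i$. The projection of $\theta^\star$ onto that span must then have squared norm at least $1/2$. Its expected squared norm is at most $n/d$, so Markov's inequality bounds the probability by $2n/d$. Neither event depends on $\gamma$.

**Many groups.** By Theorem 4.1, it suffices to show that $m_\varepsilon=0$ with probability $1-o(1)$. Let $P\subset V$ be the convex hull of optimal traits for $\Theta_0$. These cost at most $2r^2$, and $m$ vanishes on $P$.

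Put $a=\varepsilon/3$ and $J=\lceil2r^2/a^2\rceil$. Replace each trait of norm at most $a$ by $0$. Round the coordinates of the at most $J$ others toward zero on the grid $(a/\sqrt r)\mathbb Z^r$. The resulting polytope $P'$ is within Hausdorff distance $a$ of $P$.

The rounded traits are encoded by an integer $r\times J$ matrix whose squared entries, and hence whose absolute entries, sum to at most $rJ$. Recording also whether $0$ is a trait, there are at most $2\cdot2^{rJ}\binom{2rJ}{rJ}\le2\cdot8^{rJ}$ candidates for $P'$.

Let $\theta$ be uniform on the unit sphere of $V$. By (F4), each candidate satisfies at least one of
$$\mathbb P(\operatorname{dist}(\theta,P')\le a)\le2e^{-cra^2},\qquad\mathbb P(\operatorname{dist}(\theta,P')>2a)\le2e^{-cra^2}.$$
The actual $P'$ is within $a$ of all $U-1$ majority rewards. The probability that some candidate of the first kind has this property is at most $2\cdot8^{rJ}(2e^{-cra^2})^{U-1}$, which is $o(1)$ for $U\ge Cr^2/\varepsilon^4$.

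So $P'$ is of the second kind with probability $1-o(1)$. Since $\theta^\star$ is independent of $\Theta_0$, we get $\operatorname{dist}(\theta^\star,P)\le3a=\varepsilon$ with probability $1-o(1)$.

**Euclidean weights.** The sufficiency proof in Appendix E used only $\|w_U\|_2\le1$, so it again suffices to show $m_\varepsilon=0$.

Let $B$ be optimal for $\Theta_0$, and regard $M=BB^\top$ as an operator on $V$. It is invertible because $\Theta_0$ spans $V$ almost surely. An orthonormal basis of $V$ is feasible, so $\operatorname{tr}M\le r$. The marginal cost vanishes on the ellipsoid $\{\theta\in V:\theta^\top M^{-1}\theta\le1\}$, which contains every majority reward.

Average this inequality over the majority and apply (F6) with $\kappa=\varepsilon^2/200$. With probability $1-o(1)$, we get $\operatorname{tr}(M^{-1})/r\le1/(1-\kappa)$. Jensen's inequality then gives $\operatorname{tr}(M^{1/2})/r\ge1-\kappa$. Conditionally on $\Theta_0$,
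$$\mathbb E\|M^{1/2}\theta^\star-\theta^\star\|^2=\frac1r\operatorname{tr}(M-2M^{1/2}+I)\le\frac{\varepsilon^2}{100}.$$
The point $M^{1/2}\theta^\star$ lies in the ellipsoid, so $m_\varepsilon=0$ with probability at least $0.99-o(1)$. ∎

## G Proof of Theorem 5.1

An unconstrained optimum costs at most $\|\Theta\|_F^2$, so the bound $B_{\max}$ can be ignored. If $\theta_1=\theta_2$, every factorization costs at least $\|\theta_1\|^2$, and both formulas attain this value. Assume $\theta_1\ne\theta_2$.

**Width two.** The traits lie on the line through the two rewards, one at or beyond each. By (3), the least cost is $\|\Theta\|_F^2-S(\theta_1,\theta_2)-S(\theta_2,\theta_1)$. The last term vanishes because $\langle\theta_1,\theta_2\rangle\le\|\theta_1\|^2$.

**Larger widths.** The columns of $W$ are distinct probability vectors, so $W$ has rank two. For fixed $W$, the cheapest traits are $B=\Lambda W^\top$ with $\Lambda=\Theta(W^\top W)^{-1}$. The resulting cost has gradient $-2B^\top\Lambda$ in $W$.

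Suppose both groups give positive weight to traits $k$ and $l$ at an optimum. Each group can shift weight between them in either direction, so $\Lambda^\top(b_k-b_l)=0$. Since $b_k-b_l$ lies in the range of $\Lambda$, we get $b_k=b_l$. One common trait therefore suffices.

The traits used by only one group can be replaced by their weighted mean without raising the cost. Applying (3) to the common trait gives the formula.

**Unit vectors.** Suppose $S(b,\theta_1)+S(b,\theta_2)>A^2$, where $A=\|b\|$. If $A\le1$, then $S(b,\theta_u)$ vanishes unless $b=\theta_u$, so this is impossible. Each saving is at most $1$. Hence $1<A^2<2$, and both savings exceed $A^2-1$.

One of the rewards makes an angle $\varphi$ with $b$ that is at least half the angle between the rewards. Its saving is $x^2/(x^2+A^2\sin^2\varphi)$, where $0<x=A\cos\varphi-1\le(A^2-1)/2$. Therefore
$$\sin^2\varphi<\frac{(A^2-1)(2-A^2)}{4A^2}\le\frac{3-2\sqrt2}{4}.$$
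Since $\varphi$ is acute, $\langle\theta_1,\theta_2\rangle\ge1-2\sin^2\varphi>\sqrt2-\tfrac12>0.9$. ∎
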